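\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[A monotone scheme without coercivity]{On the convergence of a monotone scheme for nonconvex nonsmooth optimization: a short proof without coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Least squares problems with a concave penalty on a linear image of the unknown are considered. Ghilli and Kunisch proved that a reweighting scheme strictly decreases a regularized functional, that its iterates have cluster points, and that these satisfy the optimality condition. A short self-contained proof of this theorem is given. One inequality yields both strict decrease and stationarity, and a comparison of signs in the linear system bounds the iterates. Coercivity is never used, and the argument extends to problems where it fails.
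\end{abstract}

\maketitle

\section{Introduction}

This note concerns the minimization of a least squares term plus a nonsmooth concave penalty applied to a linear image of the unknown. Penalties of this kind, among them $\ell^\tau$, SCAD and MCP, promote sparsity and serve as cohesive energies in fracture mechanics. Ghilli and Kunisch \cite{GK} smooth the penalty near the origin and solve the resulting optimality condition through a sequence of reweighted linear systems. Their main result \cite[Theorem 2.3]{GK} says that the smoothed functional decreases strictly until a solution is reached, that the iterates have a cluster point, and that every cluster point is a solution.

The proof in \cite{GK} follows Ito and Kunisch \cite[Theorem 4.1]{IK}; see also \cite[Theorem 2.2]{GKp} and \cite[Theorem 5.1]{GLR}. It passes through a coercivity lemma, an energy inequality, a uniform lower bound for the dissipated energy, square summability of the increments, and a limit along a subsequence and its shift.

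The scheme is also a generalized Weiszfeld, or half-quadratic, method \cite{VE,GR,AIG}, and hence a majorization method. The shortest earlier route known to us is to check the hypotheses of Razaviyayn, Hong and Luo \cite[Theorem 1]{RHL}, who compare the majorants along a convergent subsequence. This gives the stationarity of cluster points. Strict decrease then takes a separate argument, and the existence of a cluster point comes from the compactness of a sublevel set \cite[Corollary 1]{RHL}. Coercivity must therefore still be proved under each of the two sets of hypotheses in \cite{GK}. The general result of Mairal \cite[Proposition 2.1]{M} requires a Lipschitz gradient, which these hypotheses do not provide.

The proof below consists of two short estimates. The first bounds the residual of the optimality condition by the decrease of the functional, and so gives strict decrease and stationarity together. The second bounds the iterates by testing the linear system with a direction in which they would escape to infinity. It does not involve the functional or the size of the weights. No sublevel set, growth condition or limit of majorants appears, and the two sets of hypotheses serve only to make the linear systems nonsingular. As a consequence the proof also covers the noncoercive case which is set aside in the remark following \cite[Theorem 2.2]{GK}.

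Both estimates rest on known ideas. The first is the classical quadratic majorization inequality \cite{VE,AIG}, of which \cite[Lemma 4.1]{GLR} is a version, read as a bound for the gradient as in the theory of descent methods. The second is a form of the fact that weighted least squares solutions are bounded uniformly in the weights, due to Dikin \cite{D}, Stewart \cite{S}, Todd \cite{T}, and Ben-Tal and Teboulle \cite{BT}. The comparison of signs is adapted from Stewart's proof. A related bound was applied to a damped reweighting method by Straszak and Vishnoi \cite[Lemma 5.3]{SV}. Our contribution is to combine the two so that coercivity drops out of the theorem of \cite{GK}; we know of no earlier proof which does so. None of the cited results is used in the proofs.

The assumptions are listed in subsection \ref{subsecass} and the scheme is described in subsection \ref{subsecreg}. Subsection \ref{subsecconv} contains the theorem and its proof, and subsection \ref{subsecnon} treats the noncoercive case.

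\section{Monotone algorithm and convergence}

\subsection{Assumptions}\label{subsecass}
Let $A\in\R^{m\times n}$, $\Lambda\in\R^{r\times n}$ and $b\in\R^m$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, and $\|\cdot\|$ for the operator norm. The underlying problem is
\begin{equation}\label{prob}
\min_{x\in\R^n} J(x)=\frac12|Ax-b|^2+\sum_{i=1}^r\phi\big((\Lambda x)_i\big),
\end{equation}
where $\phi:\R\to[0,\infty)$ satisfies
\[
\textbf{(H)}\quad
\begin{cases}
\text{(i)} & \phi \text{ is continuous, even, nondecreasing on } [0,\infty), \text{ and } \phi(0)=0;\\
\text{(ii)} & \phi \text{ is differentiable on } (0,\infty);\\
\text{(iii)} & \phi \text{ is concave on } [0,\infty).
\end{cases}
\]
The two cases considered in \cite{GK} are:
\begin{itemize}
\item[(a)] $\phi$ is constant on $[t_0,\infty)$ for some $t_0>0$, and $\rank A=n$;
\item[(b)] $\phi(t)=\lambda|t|^\gamma$ for some $\lambda,\gamma>0$, and $\Ker A\cap\Ker\Lambda=\{0\}$.
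\end{itemize}

\begin{remark}
In \cite{GK} the condition on $\phi$ in (b) is stated as positive homogeneity of degree $\gamma$, which gives $\phi(t)=\phi(1)|t|^\gamma$. The value $\phi(1)=0$ is excluded there implicitly, since the formula for the regularized penalty divides by $\phi(\eps)$. The further assumption of \cite{GK} that $\phi'(t)/t$ be monotone near zero follows from (i)--(iii).
\end{remark}

\subsection{The regularized problem and the iteration}\label{subsecreg}
Fix $\eps>0$. The regularized functional is
\[
J_\eps(x)=\frac12|Ax-b|^2+\sum_{i=1}^r\Psi_\eps\big((\Lambda x)_i^2\big),
\qquad
\Psi_\eps(t)=
\begin{cases}
\phi(\eps)+\dfrac{\phi'(\eps)}{2\eps}(t-\eps^2), & 0\le t\le\eps^2,\\[2mm]
\phi(\sqrt t), & t\ge\eps^2 .
\end{cases}
\]
By \textbf{(H)}, $\phi'$ is nonnegative and nonincreasing on $(0,\infty)$. It is also continuous, because a derivative has no jumps. Since
\[
2\Psi_\eps'(t)=\frac{\phi'(s)}{s}\qquad\text{with } s=\max\{\eps,\sqrt t\},
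\]
the function $\Psi_\eps$ is $C^1$ and concave on $[0,\infty)$, and $0\le2\Psi_\eps'\le\phi'(\eps)/\eps$. Set
\[
w_i(x)=2\Psi_\eps'\big((\Lambda x)_i^2\big),\qquad
M(x)=A^*A+\Lambda^*\diag\big(w_i(x)\big)\Lambda .
\]
The matrix $M(x)$ is symmetric and continuous in $x$, and
\begin{equation}\label{form}
(M(x)z,z)=|Az|^2+\sum_{i=1}^r w_i(x)(\Lambda z)_i^2\qquad\text{for all } z\in\R^n .
\end{equation}
Hence its eigenvalues lie in $[0,L]$, where $L$ is any positive number with $L\ge\|A\|^2+\|\Lambda\|^2\phi'(\eps)/\eps$.

In this notation the necessary optimality condition for $J_\eps$ reads
\begin{equation}\label{opt}
\nabla J_\eps(x)=M(x)x-A^*b=0,
\end{equation}
and the scheme of \cite{GK}, started from any $x^0\in\R^n$, is
\begin{equation}\label{iter}
M_kx^{k+1}=A^*b,\qquad M_k=M(x^k).
\end{equation}
In case (a) the matrix $A$ is injective. In case (b) all weights $w_i(x)$ are positive and $\Ker A\cap\Ker\Lambda=\{0\}$. In either case \eqref{form} shows that $M_k$ is positive definite, so that \eqref{iter} determines $x^{k+1}$. This is the only use we make of (a) and (b).

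\subsection{Convergence}\label{subsecconv}

\begin{theorem}[{\cite[Theorem 2.3]{GK}}]\label{main}
Let \textbf{(H)} and one of (a), (b) hold, let $\eps>0$, and let $\{x^k\}$ satisfy \eqref{iter}. For each $k$, either $J_\eps(x^{k+1})<J_\eps(x^k)$, or $x^{k+1}=x^k$ and $x^k$ solves \eqref{opt}. The sequence $\{x^k\}$ has a cluster point, and each of its cluster points solves \eqref{opt}.
\end{theorem}

\begin{proof}
\emph{Descent.} Put $d=x^k-x^{k+1}$ and $q(x)=\frac12(M_kx,x)-(A^*b,x)$. By \eqref{iter}, $x^{k+1}$ minimizes $q$ and $M_kd=\nabla J_\eps(x^k)$. The concave function $\Psi_\eps$ lies below its tangent at $(\Lambda x^k)_i^2$, that is,
\[
\Psi_\eps\big((\Lambda x^k)_i^2\big)-\Psi_\eps\big((\Lambda x^{k+1})_i^2\big)\ge\tfrac12w_i(x^k)\big((\Lambda x^k)_i^2-(\Lambda x^{k+1})_i^2\big).
\]
Summing over $i$ and adding the least squares terms, we find
\begin{equation}\label{descent}
J_\eps(x^k)-J_\eps(x^{k+1})\ \ge\ q(x^k)-q(x^{k+1})\ =\ \frac12(M_kd,d)\ \ge\ \frac1{2L}|\nabla J_\eps(x^k)|^2,
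\end{equation}
where the last inequality is $|M_kd|^2\le L(M_kd,d)$. Thus the decrease is strict unless $d=0$, and then $\nabla J_\eps(x^k)=M_kd=0$.

\smallskip
\emph{Boundedness.} Suppose that $|x^{k+1}|\to\infty$ and $x^{k+1}/|x^{k+1}|\to z$ along a subsequence, so that $|z|=1$. For all large $k$ in this subsequence,
\[
(Ax^{k+1}-b,Az)\ge|Az|^2,\qquad(\Lambda x^{k+1})_i(\Lambda z)_i\ge(\Lambda z)_i^2\quad(i=1,\dots,r).
\]
Indeed, in each inequality the left side divided by $|x^{k+1}|$ tends to the right side, so either the left side tends to $+\infty$ or both sides are identically zero. Testing \eqref{iter} with $z$ and using $w_i\ge0$ and \eqref{form}, we get
\begin{equation}\label{sign}
0=(Ax^{k+1}-b,Az)+\sum_{i=1}^r w_i(x^k)(\Lambda x^{k+1})_i(\Lambda z)_i\ \ge\ (M_kz,z).
\end{equation}
This is impossible, as $M_k$ is positive definite. Hence $\{x^k\}$ is bounded and has a cluster point.

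\smallskip
The monotone sequence $J_\eps(x^k)$ is therefore bounded, so it converges, and \eqref{descent} gives $\nabla J_\eps(x^k)\to0$. Since $\nabla J_\eps$ is continuous, it vanishes at every cluster point.
\end{proof}

\begin{remark}
No limit of the weights is taken in \eqref{sign}. They may vanish, as they do for SCAD and MCP, or grow without bound. In particular the iterates stay bounded when $\eps$ is changed from step to step, as in the continuation strategy of \cite[Algorithm 1]{GK}.
\end{remark}

\subsection{The noncoercive case}\label{subsecnon}
If $\phi$ is bounded and $\Ker A\neq\{0\}$, then $J$ and $J_\eps$ are bounded on $\Ker A$ and hence not coercive, even when $\Lambda$ is invertible. The matrix $M_k$ may now be singular. However, \eqref{iter} is the normal equation of the linear least squares problem
\[
\min_{x\in\R^n}\ |Ax-b|^2+\sum_{i=1}^r w_i(x^k)(\Lambda x)_i^2 .
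\]
It therefore has a unique solution of least norm, and this solution is orthogonal to $\Ker M_k$.

\begin{proposition}\label{general}
Let \textbf{(H)} hold, let $\eps>0$, and let $A$ and $\Lambda$ be arbitrary. Choose $x^{k+1}$ as the solution of \eqref{iter} of least norm. Then $J_\eps(x^{k+1})\le J_\eps(x^k)$, with strict inequality unless $x^k$ solves \eqref{opt}. The sequence $\{x^k\}$ is bounded, and each of its cluster points solves \eqref{opt}.
\end{proposition}

\begin{proof}
Neither \eqref{descent} nor \eqref{sign} was derived using the definiteness of $M_k$. The first gives the monotonicity statement. If $\{x^k\}$ were unbounded, the second would give $z\in\Ker M_k$, and hence $(x^{k+1},z)=0$, for all large $k$ in the subsequence. This contradicts $(x^{k+1},z)/|x^{k+1}|\to1$. The last paragraph of the proof of Theorem \ref{main} now applies unchanged.
\end{proof}

\begin{remark}
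Some rule for choosing $x^{k+1}$ is needed when $M_k$ is singular. Take $n=r=1$, $A=0$, $\Lambda=1$, and $\phi$ constant on $[t_0,\infty)$. Then $x^k=t_0+\eps+k$ satisfies \eqref{iter} and has no cluster point.
\end{remark}

\section{Conclusions}
The convergence theorem of Ghilli and Kunisch follows from the two inequalities \eqref{descent} and \eqref{sign}. The first uses the concavity of the penalty and the second uses only its monotonicity. Coercivity plays no role, and with least norm solutions of the linear systems the scheme has stationary cluster points for all matrices $A$ and $\Lambda$. As in \cite{GK}, convergence of the whole sequence is not asserted.

\begin{thebibliography}{99}
\bibitem{AIG} M. Allain, J. Idier, Y. Goussard, \textit{On global and local convergence of half-quadratic algorithms}, IEEE Trans. Image Process., 15 (2006), pp. 1130--1142.
\bibitem{BT} A. Ben-Tal, M. Teboulle, \textit{A geometric property of the least squares solution of linear equations}, Linear Algebra Appl., 139 (1990), pp. 165--170.
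\bibitem{D} I. I. Dikin, \textit{On the speed of an iterative process} (in Russian), Upravlyaemye Sistemy, 12 (1974), pp. 54--60.
\bibitem{GR} D. Geman, G. Reynolds, \textit{Constrained restoration and the recovery of discontinuities}, IEEE Trans. Pattern Anal. Mach. Intell., 14 (1992), pp. 367--383.
\bibitem{GKp} D. Ghilli, K. Kunisch, \textit{On the monotone and primal-dual active set schemes for $\ell^p$-type problems, $p\in(0,1]$}, arXiv:1709.06506 (2017).
\bibitem{GK} D. Ghilli, K. Kunisch, \textit{On a monotone scheme for nonconvex nonsmooth optimization with applications to fracture mechanics}, arXiv:1804.07634 (2018).
\bibitem{GLR} D. Ghilli, D. A. Lorenz, E. Resmerita, \textit{Nonconvex flexible sparsity regularization: theory and monotone numerical schemes}, arXiv:2111.06281 (2021).
\bibitem{IK} K. Ito, K. Kunisch, \textit{A variational approach to sparsity optimization based on Lagrange multiplier theory}, Inverse Problems, 30 (2014), 015001.
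\bibitem{M} J. Mairal, \textit{Optimization with first-order surrogate functions}, Proceedings of ICML 2013, arXiv:1305.3120.
\bibitem{RHL} M. Razaviyayn, M. Hong, Z.-Q. Luo, \textit{A unified convergence analysis of block successive minimization methods for nonsmooth optimization}, SIAM J. Optim., 23 (2013), pp. 1126--1153, arXiv:1209.2385.
\bibitem{S} G. W. Stewart, \textit{On scaled projections and pseudoinverses}, Linear Algebra Appl., 112 (1989), pp. 189--193.
\bibitem{SV} D. Straszak, N. K. Vishnoi, \textit{IRLS and slime mold: equivalence and convergence}, arXiv:1601.02712 (2016).
\bibitem{T} M. J. Todd, \textit{A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm}, Oper. Res., 38 (1990), pp. 1006--1018.
\bibitem{VE} H. Voss, U. Eckhardt, \textit{Linear convergence of generalized Weiszfeld's method}, Computing, 25 (1980), pp. 243--251.
\end{thebibliography}

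\end{document}
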